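# The Price of a Tail Constraint in Stochastic Linear-Quadratic Control: Exact Exponent and the Role of Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chance-constrained Linear-Quadratic (LQ) control minimizes the mean of a quadratic cost $J$, accumulated over time $T$, subject to $\mathbb P(J\ge jT)\le e^{-cT}$. Chertkov, Kolokolov and Lebedev studied this problem for constant linear feedback, where a binding constraint raises the mean by an amount proportional to $T$. We determine how far this price falls when all causal controls are allowed. The system is fully observed, stabilizable and started at the origin. The cost weights and the Gaussian noise covariance are positive definite, and the terminal weight is the stationary Riccati matrix. For $j$ strictly between the feasibility threshold and the threshold where the constraint becomes slack, the price is $e^{-\gamma T+o(T)}$. The exponent $\gamma$ is determined by a semidefinite program and is attained by switching once between two constant gains. The improvement requires both nonlinearity and memory. Linear controls pay a price of order $T$ however long their memory is, and nonlinear controls with memory $m\le T$ pay at least $Te^{-C(m+1)}$.

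## I. INTRODUCTION

A controller that guards against rare failures usually performs worse in ordinary operation. The size of this loss depends on the freedom the controller has. A constant gain must be cautious along every trajectory, whereas a controller that watches its accumulated cost can postpone caution until a large deviation is under way. It cannot wait too long, because the cost already incurred is not recoverable. This paper finds the optimal compromise for the Chance-Constrained (CC-LQ) scheme of Chertkov, Kolokolov and Lebedev [1].

Several lines of work are close to this question. Risk-sensitive control [2,3] is dual to the optimization of a large deviation probability, as shown in investment models by Pham [4] and by Hata, Nagai and Sheu [5]. That duality concerns the tail alone. Mixed $H_2/H_\infty$ design [6–8] trades mean performance against robustness among linear controllers. It is known that risk criteria and joint chance constraints call for an enlarged state [9,10]. Lu and Mo [11] showed that switching to a stabilizing fallback gain can be exponentially cheap, and our upper bound uses the same idea. They do not consider a tail constraint or a matching lower bound. Trade-offs between mean and tail have also been found for bandits [12]. To our knowledge, the optimal price of the CC-LQ constraint has not been determined before.

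Consider the dynamics of a vector $x\in\mathbb R^N$,

$$dx=(Ax+Bu)\,dt+\sigma\,dW,\qquad x_0=0,\qquad \sigma=V^{1/2}.\tag{1.1}$$

A *control* is any process $u$ with $\langle\int_0^T|u|^2dt\rangle<\infty$ that is progressively measurable for a filtration in which $W$ is a Brownian motion. Nonlinear, history-dependent and randomized rules are all included. Angular brackets denote expectation and an asterisk denotes transposition. The cost is

$$J=I_T+\tfrac12x_T^*\Pi x_T,\qquad I_t=\tfrac12\int_0^t(x^*Qx+u^*Ru)\,dt'.\tag{1.2}$$

**Standing assumptions.** The matrices $Q,R,V$ are positive definite, $(A,B)$ is stabilizable, and $B\ne0$. The terminal weight $\Pi\succ0$ is the stabilizing solution of $A^*\Pi+\Pi A+Q-\Pi M\Pi=0$, where $M=BR^{-1}B^*$.

For a symmetric matrix $P$ put $K_P=R^{-1}B^*P$ and $\lambda(P)=\frac12\operatorname{tr}(VP)$. With the terminal weight $\Pi$, the LQ feedback $u=-K_\Pi x$ minimizes $\langle J\rangle$ for every $T$, and the minimum is $T\lambda(\Pi)$. The *excess* of a control and the *price* of the constraint are

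$$\Delta(u)=\langle J\rangle-T\lambda(\Pi),\qquad \Delta_T=\inf\{\Delta(u):\ \mathbb P(J\ge jT)\le e^{-cT}\}.\tag{1.3}$$

Ref. [1] writes the constraint for the density of $J$ at $jT$. We use the tail probability, so that a nonlinear controller gains nothing by deliberately overshooting that value.

To state the answer, let $\mu=M\Pi-A$ and $\tilde Q=Q+\Pi M\Pi$, and define

$$\begin{aligned}\mathcal R_\theta(P)&=A^*P+PA+Q-PMP+\theta PVP,\\ \mathcal L_\eta(P)&=-\mu^*P-P\mu+\tilde Q+\eta PVP.\end{aligned}\tag{1.4}$$

The first map belongs to risk-sensitive control and the second to the generating function of the LQ closed loop. A *certificate* consists of numbers $\eta,\theta>0$ and symmetric matrices $P,Y,Z$ such that

$$\mathcal R_\theta(P)\preceq0,\quad \mathcal L_\eta(Y)\preceq0,\quad \mathcal L_\eta(Z)\preceq0,\quad Z\succeq P\succeq\Pi,\quad Y\succeq\Pi.\tag{1.5}$$

For $a,b\ge0$ set

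$$\Gamma(a,b)=\inf_{\text{certificates}}\Big[\frac a\eta+\frac b\theta+\max\{\lambda(P),\lambda(Y)\}\Big].\tag{1.6}$$

In terms of the inverse matrices, this is a semidefinite program. The matrix $P$ will supply the cautious gain. The matrix $Y$ bounds the slow accumulation of cost before that gain is used, and $Z$ bounds short excursions of the state of size $\sqrt T$. Write $j_{\rm TO}(c)=\Gamma(0,c)$ for the Tail-Optimal threshold and $j_{\rm LQ}(c)=\Gamma(c,0)$ for the LQ threshold.

Under the standing assumptions we prove the following.

- **Theorem 1 (the attainable exponents).** *Let $a,b>0$, and consider the requirements*
$$\Delta(u)\le e^{-aT},\qquad \mathbb P(J\ge jT)\le e^{-(a+b)T}.\tag{1.7}$$
*If $j>\Gamma(a,b)$, then for all large $T$ they are met by a control that switches at most once, from $K_\Pi$ to another constant gain. If $j<\Gamma(a,b)$, then for all large $T$ no control meets them.*

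- **Theorem 2 (the price).** *Let $c>0$. Then $j_{\rm TO}(c)<j_{\rm LQ}(c)$. For large $T$, the constraint in (1.3) is infeasible if $j<j_{\rm TO}(c)$, and its price is zero if $j>j_{\rm LQ}(c)$. If $j_{\rm TO}(c)<j<j_{\rm LQ}(c)$, then*
$$\lim_{T\to\infty}\frac1T\log\Delta_T=-\gamma,\tag{1.8}$$
*where $\gamma$ is the unique root in $(0,c)$ of $\Gamma(\gamma,c-\gamma)=j$.*

- **Theorem 3 (nonlinearity and memory are both needed).** *Let $c>0$ and $j_{\rm TO}(c)<j<j_{\rm LQ}(c)$. There is a constant $C$ such that the following holds for all large $T$.*

  *(a) Over affine controls $u_t=u^0(t)+\int_0^tk(t,t')\,dW_{t'}$, with deterministic $u^0$ and $k$, the price lies between $T/C$ and $CT$.*

  *(b) For $0\le m\le T$, over controls $u_t=\phi(t,x_{[t-m,t]})$ with Borel $\phi$, the price lies between $Te^{-C(m+1)}$ and $CTe^{-m/C}$. Here $x=0$ at negative times.*

The infeasibility statement in Theorem 2 is the LQ counterpart of the duality in [5], and we include its proof for completeness. The new results are the exact trade-off and the bounds of Theorem 3. They show that the order $T$ of the price in [1] cannot be improved by time-dependent gains, linear filters or memoryless nonlinear feedback. One cost counter and one switch make it exponentially small.

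Section II collects classical tools. Section III constructs the changes of measure behind the lower bounds. Section IV proves Theorems 1 and 2 and solves the scalar case. Section V proves Theorem 3. Section VI treats the string of [1], and Section VII lists open problems.

## II. LQ-OPTIMAL CONTROL AND CLASSICAL TOOLS

Nothing in this Section is new. Throughout the paper, $C$ denotes positive constants that may change from line to line. They never depend on $T$, $m$ or the control.

Put $v=u+K_\Pi x$ and $\|v\|_t^2=\int_0^tv^*Rv\,dt'$. Completing the square gives

$$\Delta(u)=\tfrac12\langle\|v\|_T^2\rangle.\tag{2.1}$$

Let $x^\circ$ and $I^\circ$ be the state and running cost of the LQ feedback driven by the same noise. The difference $y=x-x^\circ$ solves the stable equation $\dot y=-\mu y+Bv$. Since $\sqrt{I_t}$ is a norm of $(x,u)$, every path satisfies

$$|x_t-x^\circ_t|+\big|\sqrt{I_t}-\sqrt{I_t^\circ}\big|\le C\|v\|_t.\tag{2.2}$$

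For a continuous, piecewise smooth symmetric matrix function $H(t)$, define

$$G^H_t=I_t+\tfrac12x_t^*H(t)x_t-\int_0^t\lambda(H)\,dt'.$$

Write $\mathcal N=\mathcal L$ when $u=-K_\Pi x$, and $\mathcal N=\mathcal R$ when $u=-K_Hx$. Itô's formula gives, for any $\rho>0$,

$$dG^H=\tfrac12x^*\big(\dot H+\mathcal N_\rho(H)\big)x\,dt+x^*H\sigma\,dW-\tfrac\rho2\,x^*HVHx\,dt.\tag{2.3}$$

Hence $e^{\rho G^H}$ is a supermartingale as long as $\dot H+\mathcal N_\rho(H)\preceq0$. In the case of equality it is the Girsanov density that adds $\rho VHx$ to the drift. It is then a true martingale, because both drifts are linear.

The two Riccati maps satisfy

$$\mathcal L_\eta(P)=\mathcal R_\eta(P)+(P-\Pi)M(P-\Pi),\qquad \mathcal L_0(k\Pi)=(1-k)\tilde Q.\tag{2.4}$$

As in mixed $H_2/H_\infty$ design [7], it helps to pass to $X=P^{-1}$:

$$\begin{aligned}f_\theta(X)&:=X\mathcal R_\theta(X^{-1})X=AX+XA^*+XQX-M+\theta V,\\ g_\eta(X)&:=X\mathcal L_\eta(X^{-1})X=-\mu X-X\mu^*+X\tilde QX+\eta V.\end{aligned}\tag{2.5}$$

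Both right-hand sides are convex in the matrix order, jointly in $X$ and the scalar parameter.

We use two properties of symmetric Riccati differential equations. The first is *comparison*: sub- and supersolutions that start ordered stay ordered, since their difference obeys a linear Lyapunov inequality. The second is *monotonicity*: for an autonomous equation, a semidefinite time derivative keeps its sign, since it obeys a homogeneous Lyapunov equation.

We also use three published results.

- Dines [13]: the joint range of two real quadratic forms on a finite-dimensional space is a convex cone.
- Anderson [14]: translating a centered Gaussian vector or process cannot increase the probability of a symmetric convex set.
- Girsanov's formula [15, Ch. 7]: suppose the drift of $x$ is a nonanticipating functional of $x$ and is almost surely square integrable in time. Then the law of $x$ has a density with respect to the law of $\sigma W$. The density is the Girsanov exponential where the drift is square integrable, and zero elsewhere.

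## III. GENERATING FUNCTIONS

### A. The static problem

**Lemma 1.** *In the variables $(\eta,\theta,P^{-1},Y^{-1},Z^{-1})$, the certificates form a nonempty convex set on which $1/\eta$, $1/\theta$, $\lambda(P)$ and $\lambda(Y)$ are convex. The function $\Gamma$ is finite and concave. For $c>0$,*

$$\begin{aligned}j_{\rm TO}(c)&=\inf\{c/\theta+\lambda(P):\ \theta>0,\ P\succeq\Pi,\ \mathcal R_\theta(P)\preceq0\},\\ j_{\rm LQ}(c)&=\inf\{c/\eta+\lambda(Y):\ \eta>0,\ Y\succeq\Pi,\ \mathcal L_\eta(Y)\preceq0\},\end{aligned}\tag{3.1}$$

*and $j_{\rm TO}(c)<j_{\rm LQ}(c)$. For $j$ strictly between these values, there is a unique $\gamma\in(0,c)$ with $\Gamma(\gamma,c-\gamma)=j$. Moreover, $\Gamma(a,c-a)-j$ has the sign of $a-\gamma$ on $[0,c]$.*

*Proof.* Convexity follows from (2.5), and Schur complements give the semidefinite form. By (2.4), $P=Y=Z=2\Pi$ is a certificate for small $\eta=\theta$. Thus $\Gamma$ is a finite infimum of affine functions, and so it is concave and upper semicontinuous.

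In (3.1) the inequalities "$\ge$" are immediate. For the converse, a pair $(\theta,P)$ from the first line extends to a certificate with $Y=(1+\epsilon)\Pi$, $Z=k\Pi$, $k$ large and $\eta$ small. Let $\epsilon\to0$. A pair $(\eta,Y)$ from the second line extends with $P=Z=Y$ and $\theta=\eta$.

The second infimum is attained, because its sublevel sets are compact. At a minimizer,
$$\mu^*(Y-\Pi)+(Y-\Pi)\mu\succeq\eta YVY\succ0,$$
so $Y\succ\Pi$. By (2.4) and $B\ne0$, the matrix $\mathcal R_\eta(Y)$ is negative semidefinite and nonzero. Follow the flow $\dot P=\mathcal R_\eta(P)$ from $Y$ for a short time. By monotonicity it reaches $P\succ\Pi$ with $\mathcal R_\eta(P)\preceq0$ and $\lambda(P)<\lambda(Y)$. Hence $j_{\rm TO}(c)<j_{\rm LQ}(c)$.

Finally, $a\mapsto\Gamma(a,c-a)$ is concave and continuous on $[0,c]$. It starts below $j$ and ends above $j$. By concavity it exceeds $j$ to the right of any root, which proves the last assertions. ∎

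### B. Stationary tilts

**Lemma 2.** *Let $c'>0$. There are $\theta>0$ and $P\succeq\Pi$ with $\mathcal R_\theta(P)=0$ and the following property. Let $\hat x,\hat I$ correspond to the feedback $-K_Px$, and put*
$$\Lambda=\theta\big(\hat I_T+\tfrac12\hat x_T^*P\hat x_T-T\lambda(P)\big),\qquad d\mathbb Q=e^\Lambda d\mathbb P.$$
*Under $\mathbb Q$, $\hat x$ is a stable Ornstein–Uhlenbeck process, and in probability*
$$\Lambda/T\to c',\qquad \hat I_T/T\to j':=\lambda(P)+c'/\theta\ge j_{\rm TO}(c').\tag{3.2}$$
*The same holds with $\mathcal L$, $K_\Pi$, $j_{\rm LQ}$ in place of $\mathcal R$, $K_P$, $j_{\rm TO}$.*

*Proof.* The tilted drift matrix is $\hat A=A-MP+\theta VP$ in the first case and $\hat A=-\mu+\theta VP$ in the second. The implicit function theorem continues the solution $P=\Pi$ from $\theta=0$ over a maximal interval $[0,\theta_*)$ on which $\hat A$ is stable. The derivative $P'=dP/d\theta$ satisfies
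$$\hat A^*P'+P'\hat A+PVP=0.\tag{3.3}$$
Hence $P'\succ0$ and $P\succeq\Pi$. Since $P^{-1}$ is bounded, (2.5) shows that $\theta_*<\infty$.

Let $S$ be the stationary covariance under $\mathbb Q$. By (2.3), ergodicity and (3.3),
$$\Lambda/T\to\tfrac12\theta^2\operatorname{tr}(SPVP)=\theta^2\lambda(P').$$
This limit is continuous in $\theta$ and vanishes at zero. Suppose it were bounded. Then $P$ would converge as $\theta\to\theta_*$, and a limit point of $P'$ would be a nonnegative solution of (3.3) at $\theta_*$. Since $PVP\succ0$, the matrix $\hat A$ would still be stable there, contradicting maximality. The limit therefore takes the value $c'$. The rest of (3.2) follows from the definition of $\Lambda$ and from (3.1). ∎

### C. The two-stage generating function

A control with a very small excess must imitate the LQ feedback on every event that is not too rare. We therefore tilt the noise in two stages. The first spends entropy $aT$ against the LQ feedback. The second spends entropy $bT$ against the best possible response.

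Given $t_1\in(0,T)$, solve backwards from $H(T)=\Pi$ the equations

$$\dot H+\mathcal R_\theta(H)=0\ \text{ on }[t_1,T],\qquad \dot H+\mathcal L_\eta(H)=0\ \text{ on }[0,t_1].\tag{3.4}$$

Let $\mathcal D$ be the open set of positive pairs $(\eta,\theta)$ for which the solution exists on $[0,T]$. On $\mathcal D$ define

$$\Psi=\int_0^T\lambda(H)\,dt,\qquad \Phi=\frac{aT}\eta+\frac{bT}\theta+\Psi.$$

Hats now refer to the reference control, which uses the gain $K_\Pi$ before $t_1$ and $K_{H(t)}$ afterwards. Put

$$\hat G=\hat I_{t_1}+\tfrac12\hat x_{t_1}^*H(t_1)\hat x_{t_1}+\int_{t_1}^T\lambda(H)\,dt,\qquad \Lambda_1=\eta(\hat G-\Psi),\qquad \Lambda_2=\theta(\hat J-\hat G).\tag{3.5}$$

By (2.3), $d\mathbb Q=e^{\Lambda_1+\Lambda_2}d\mathbb P$ defines a probability measure whose density on $\mathcal F_{t_1}$ is $e^{\Lambda_1}$. Under $\mathbb Q$ the process $\hat x$ is centered Gaussian.

**Lemma 3.** *Fix $a,b>0$. For all large $T$ one can choose $t_1$ and $(\eta,\theta)\in\mathcal D$ so that*

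*(i) $1/C\le\eta,\theta\le C$, and $\|H\|\le C$ on $[t_1,T]$;*

*(ii) $(1-o(1))\,\Gamma(a,b)\,T\le\Phi\le CT$;*

*(iii) $\langle\Lambda_1\rangle_{\mathbb Q}=aT$ and $\langle\Lambda_2\rangle_{\mathbb Q}=bT$. Consequently $\langle\hat G\rangle_{\mathbb Q}\le\langle\hat J\rangle_{\mathbb Q}=\Phi$.*

*Proof. Choice of $t_1$.* Consider the points of the plane that dominate, for some certificate, the pair
$$\big(a/\eta+b/\theta+\lambda(Y),\ \ a/\eta+b/\theta+\lambda(P)\big).$$
By Lemma 1 they form a convex set. It misses the open quadrant where both coordinates are below $\Gamma(a,b)$. A separating line gives $s\in[0,1]$ such that every certificate satisfies

$$a/\eta+b/\theta+s\lambda(Y)+(1-s)\lambda(P)\ge\Gamma(a,b).\tag{3.6}$$

Choose $t_1$ with $t_1/T\to s$, $t_1\to\infty$ and $T-t_1\to\infty$.

*Choice of $\eta,\theta$.* Comparison gives $H\succeq\Pi$. For a small fixed $\eta=\theta$ it also gives $H\preceq2\Pi$. That pair lies in $\mathcal D$, so the set $\{\Phi\le C_0T\}$ is nonempty for some constant $C_0$. The inverse $X=H^{-1}$ satisfies $0\prec X\preceq\Pi^{-1}$ and

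$$\dot X=g_\eta(X)\ \text{ on }[0,t_1],\qquad \dot X=f_\theta(X)\ \text{ on }[t_1,T].\tag{3.7}$$

Integrating over a unit interval in each stage shows that $\eta,\theta\le C$ on $\mathcal D$.

On $\{\Phi\le C_0T\}$ we also have $\eta,\theta\ge1/C$ and $\int_0^T\|H\|\,dt\le CT$. Since $\|\dot H\|\le C(1+\|H\|)^2$, Gronwall's inequality bounds $H$ uniformly on this set for each fixed $T$. The set is therefore a compact subset of $\mathcal D$, and $\Phi$ attains its minimum. Let $(\eta,\theta)$ be a minimizer.

*Proof of (i).* Solve $\dot\Sigma=g_\eta(\Sigma)$ forwards from $\Sigma(0)=0$. By comparison, the solution exists on $[0,t_1]$ and $0\preceq\Sigma\preceq X$ there. By monotonicity, $\Sigma$ is nondecreasing. So is $X$ on $[t_1,T]$, because $\dot X(T)=\theta V$. Therefore, for $t\ge t_1$,

$$X(t)\succeq X(t_1)\succeq\Sigma(t_1)\succeq\Sigma(1)\succeq\eta\int_0^1e^{-\mu t'}Ve^{-\mu^*t'}dt'.\tag{3.8}$$

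This bounds $H$ on $[t_1,T]$.

*Proof of (ii).* Let $Y^{-1}$ and $Z^{-1}$ be the time averages of $X$ and $\Sigma$ over $[0,t_1]$. Let $P^{-1}$ be the time average of $X$ over $[t_1,T]$. Then $Y\succeq\Pi$, and $Z\succeq P\succeq\Pi$ by (3.8). Average the three differential equations and apply Jensen's inequality:

$$g_\eta(Y^{-1}),\ g_\eta(Z^{-1})\preceq\frac{\Pi^{-1}}{t_1},\qquad f_\theta(P^{-1})\preceq\frac{\Pi^{-1}}{T-t_1}.$$

Since $V\succ0$, it follows that $(\eta-\epsilon_T,\theta-\epsilon_T,P,Y,Z)$ is a certificate for some $\epsilon_T\to0$. Jensen's inequality also gives

$$\Psi\ge t_1\lambda(Y)+(T-t_1)\lambda(P)\ge(1-o(1))\,T\,[s\lambda(Y)+(1-s)\lambda(P)].$$

Now (3.6) and the lower bounds on $\eta,\theta$ yield (ii).

*Proof of (iii).* Let $\rho(t)$ equal $\eta$ before $t_1$ and $\theta$ afterwards. Let $\hat A(t)$ and $S(t)$ be the drift matrix and covariance of $\hat x$ under $\mathbb Q$. The covariance equation and the first variation of (3.4) read

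$$\dot S=\hat AS+S\hat A^*+V,\qquad -\tfrac d{dt}\delta H=\hat A^*\delta H+\delta H\hat A+\delta\rho\,HVH,$$

with $S(0)=0$ and $\delta H(T)=0$. Integrating $\frac d{dt}\operatorname{tr}(S\,\delta H)$ gives
$$\delta\Psi=\tfrac12\int_0^T\delta\rho\,\operatorname{tr}(SHVH)\,dt.$$
On the other hand, (2.3) gives
$$\langle\Lambda_1\rangle_{\mathbb Q}=\tfrac12\eta^2\int_0^{t_1}\operatorname{tr}(SHVH)\,dt=\eta^2\partial_\eta\Psi,$$
and likewise $\langle\Lambda_2\rangle_{\mathbb Q}=\theta^2\partial_\theta\Psi$. At the minimizer $\partial_\eta\Phi=\partial_\theta\Phi=0$, which proves (iii). ∎

### D. Fluctuations under the tilted measure

The variables $\hat G/T$ and $\hat J/T$ need not concentrate under $\mathbb Q$, since $\hat x_{t_1}$ may have variance of order $T$. The next lemma replaces the law of large numbers.

**Lemma 4.** *For each $\delta>0$ there is $p(\delta)>0$ with the following property. Let $\zeta$ be a sequence of independent standard Gaussians, and let $U_1,U_2\succeq0$ satisfy $\operatorname{tr}(U_1+U_2)\le1$. Then, with probability at least $p(\delta)$,*
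$$|\zeta^*U_i\zeta-\operatorname{tr}U_i|\le\delta\quad\text{for both }i=1,2.$$

*Proof.* Fix $\epsilon\in(0,1)$. Let $\mathcal E$ be the span of the eigenvectors of $U_1+U_2$ with eigenvalue above $\epsilon$, so that $\dim\mathcal E\le1/\epsilon$. Split $\zeta=y+z$ along $\mathcal E$ and its orthogonal complement.

By Dines' theorem, the joint range of the two forms on $\mathcal E$ is closed under addition. Summing over an orthonormal basis gives a single vector $y_0\in\mathcal E$ with $y_0^*U_iy_0=\operatorname{tr}_{\mathcal E}U_i$ for both $i$. It satisfies $|y_0|^2\le1/\epsilon$. The probability that $|y-y_0|\le\epsilon$ is therefore bounded below by a positive number depending only on $\epsilon$. For such $y$,
$$|y^*U_iy-\operatorname{tr}_{\mathcal E}U_i|\le3\epsilon.$$

Given such a $y$, the remainder $2y^*U_iz+z^*U_iz$ has mean $\operatorname{tr}_{\mathcal E^\perp}U_i$. The compression of $U_i$ to $\mathcal E^\perp$ has norm at most $\epsilon$, so the variance is at most $4\epsilon\,y^*U_iy+2\epsilon\le18\epsilon$. Chebyshev's inequality completes the proof when $\epsilon$ is a small multiple of $\min(\delta,\delta^2,1)$. ∎

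We must also rule out that some other control does much better than the reference during the second stage.

**Lemma 5.** *Let $0\le t_1<T$. On $[t_1,T]$, suppose that $\dot H+\mathcal R_\theta(H)=0$, $\|H\|\le C$ and $\hat u=-K_H\hat x$. Suppose that $d\tilde W=dW-\theta\sigma H\hat x\,dt$ is Brownian there under a measure $\mathbb Q$ equivalent to $\mathbb P$. For any control put $y=x-\hat x$. Outside an event of $\mathbb Q$-probability at most $e^{-\sqrt T/C}$,*

$$(J-I_{t_1})-(\hat J-\hat I_{t_1})\ge-C|\hat x_{t_1}||y_{t_1}|-C|(H(T)-\Pi)\hat x_T|^2-\sqrt T.\tag{3.9}$$

*Proof.* The vector $\psi=H\hat x$ satisfies $B^*\psi=-R\hat u$ and
$$d\psi=-(A^*\psi+Q\hat x)\,dt+H\sigma\,d\tilde W.$$
Since $\dot y=Ay+B(u-\hat u)$, we obtain
$$d(\psi^*y)=-\big[\hat x^*Qy+\hat u^*R(u-\hat u)\big]dt+d\mathcal M,\qquad \mathcal M_t=\int_{t_1}^ty^*H\sigma\,d\tilde W.$$
Expand the quadratic cost around the reference. The left side of (3.9) is at least
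$$\psi_{t_1}^*y_{t_1}+\Big[\hat x_T^*(\Pi-H(T))y_T+\tfrac12y_T^*\Pi y_T\Big]+\Big[\mathcal M_T+\tfrac12\int_{t_1}^Ty^*Qy\,dt\Big].$$
The first two terms are bounded below by the first two terms on the right of (3.9). For some constant $\kappa>0$, the last bracket is at least $\mathcal M_T+\frac\kappa2[\mathcal M]_T$, where $[\mathcal M]$ is the quadratic variation. The supermartingale $\exp(-\kappa\mathcal M-\frac{\kappa^2}2[\mathcal M])$ shows that this falls below $-\sqrt T$ with probability at most $e^{-\kappa\sqrt T}$. ∎

## IV. OPTIMAL ASYMPTOTIC CONTROLS

### A. The switching control

Given a certificate, put $\bar\lambda=\max\{\lambda(P),\lambda(Y)\}$ and define the counter

$$G_t=I_t+\tfrac12x_t^*Px_t-\bar\lambda t.\tag{4.1}$$

Then $J\le G_T+\bar\lambda T$. By (2.3), $e^{\theta G}$ is a supermartingale while the gain $K_P$ is in use. Lowering $\eta$ by any amount preserves (1.5) and makes both $\mathcal L$-inequalities strict.

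**Lemma 6.** *Take a certificate with $\mathcal L_\eta(Y),\mathcal L_\eta(Z)\prec0$. Under the LQ feedback started at any point $x_0$,*
$$\mathbb P\Big(\sup_{t\le T}G_t\ge h\Big)\le C(T+1)\exp\Big(-\eta h+\tfrac\eta2(\|Y\|+\|Z\|)|x_0|^2\Big).$$

*Proof.* For an integer $k\ge1$, let $H_k(t)$ equal $Y$ for $t\le k-1-t_0$, equal $Z$ for $t\ge k-1$, and be linear in between. By convexity, $\mathcal L_\eta$ is uniformly negative on the segment from $Y$ to $Z$. So $\dot H_k+\mathcal L_\eta(H_k)\preceq0$ if the constant $t_0$ is large, and $e^{\eta G^{H_k}}$ is a supermartingale.

Since $Z\succeq P$, we have $G_t\le G_t^{H_k}+(t_0+1)\lambda(Z)$ on $[k-1,k]$. Apply the maximal inequality for nonnegative supermartingales and sum over $k\le T+1$. ∎

*Proof of the first half of Theorem 1.* Let $j>\Gamma(a,b)$. Choose $a'>a$ and a certificate as in Lemma 6 with $a'/\eta+b/\theta+\bar\lambda<j$. Use the control

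$$u_t=\begin{cases}-K_\Pi x_t,&t<\tau,\\-K_Px_t,&t\ge\tau,\end{cases}\qquad \tau=\inf\{t:\ G_t\ge a'T/\eta\}.\tag{4.2}$$

Lemma 6 gives $\mathbb P(\tau\le T)\le CTe^{-a'T}$. If $\tau>T$, then $v=0$ and $J<jT$. If $\tau\le T$, then $G_\tau=a'T/\eta$. Apply Markov's and Jensen's inequalities to the supermartingale $e^{\theta G}$ after $\tau$:
$$\mathbb P(J\ge jT\mid\mathcal F_\tau)\le e^{-bT},\qquad \langle J\mid\mathcal F_\tau\rangle\le jT.$$
Also $\|v\|_T^2\le CJ$, because $|v|\le C|x|$. Therefore
$$\mathbb P(J\ge jT)\le CTe^{-(a'+b)T},\qquad \Delta(u)\le CT^2e^{-a'T}.$$
This implies (1.7) for large $T$. ∎

### B. The lower bound

*Proof of the second half of Theorem 1.* Let $j<\Gamma(a,b)$. Being concave, $\Gamma$ is continuous on the open quadrant. Choose $\delta>0$ such that $a'=a-2\delta>0$ and $\Gamma(a',b)>j+2\delta$. Take the measure $\mathbb Q$ of Lemma 3 for the pair $(a',b)$.

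Under $\mathbb Q$, the cost $\hat J$ and the random part of $\hat G$ are nonnegative quadratic forms in a Gaussian sequence. Their means are at most $CT$. Apply Lemma 4 after dividing by a multiple of $T$. By (3.5) and Lemma 3(i), (iii), there is an event $E$ with $\mathbb Q(E)\ge p>0$, where $p$ does not depend on $T$, on which

$$\Lambda_1\le(a'+\delta)T,\quad \Lambda_1+\Lambda_2\le(a'+b+\delta)T,\quad \hat J\ge\Phi-\delta T,\quad \hat G\le CT.\tag{4.3}$$

Let $u$ be any control with $\Delta(u)\le e^{-aT}$. The event $\mathcal B=\{\|v\|_{t_1}>1\}$ belongs to $\mathcal F_{t_1}$, and $\mathbb P(\mathcal B)\le2e^{-aT}$ by (2.1). Hence
$$\mathbb Q(\mathcal B\cap E)\le\mathbb Q\big(\mathcal B,\ \Lambda_1\le(a'+\delta)T\big)\le2e^{-\delta T}.$$

On $E\setminus\mathcal B$ we have $\hat I_{t_1}+|\hat x_{t_1}|^2\le CT$. The reference coincides with the LQ trajectory up to $t_1$, so (2.2) gives
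$$|x_{t_1}-\hat x_{t_1}|\le C,\qquad I_{t_1}\ge\hat I_{t_1}-C\sqrt T.$$
Lemma 5 applies, with $H(T)=\Pi$. For large $T$ it leaves a subset of $E$, of $\mathbb Q$-probability at least $p/2$, on which
$$J\ge\hat J-C\sqrt T\ge\Phi-\delta T-C\sqrt T\ge jT.$$
The last step uses Lemma 3(ii). Returning to $\mathbb P$ by means of (4.3),
$$\mathbb P(J\ge jT)\ge\tfrac p2\,e^{-(a+b-\delta)T}.$$
This exceeds $e^{-(a+b)T}$ for large $T$, uniformly in $u$. ∎

### C. The three regimes

*Proof of Theorem 2.* Lemma 1 gives the order of the thresholds and the existence of $\gamma$.

If $j>j_{\rm LQ}(c)$, choose $(\eta,Y)$ in (3.1) with $c/\eta+\lambda(Y)<j$. Markov's inequality for $e^{\eta G^Y_T}$ shows that the LQ feedback meets the constraint, so the price is zero.

If $j<j_{\rm TO}(c)$, choose $c'<c''<c$ with $j_{\rm TO}(c')>j$. This is possible because $j_{\rm TO}$ is concave, hence continuous on $(0,\infty)$. Take the first tilt of Lemma 2 and apply Lemma 5 with $t_1=0$ and $H=P$. The variable $\hat x_T$ is bounded in $\mathbb Q$-probability. Thus $\mathbb Q(J\ge jT,\ \Lambda\le c''T)\to1$, uniformly over controls. For large $T$ every control therefore has $\mathbb P(J\ge jT)\ge\frac12e^{-c''T}>e^{-cT}$.

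For $j$ between the thresholds, apply Theorem 1 with $b=c-a$. By Lemma 1, for large $T$ we have $\Delta_T\le e^{-aT}$ if $0<a<\gamma$, and $\Delta_T\ge e^{-aT}$ if $\gamma<a<c$. This is (1.8). ∎

### D. Scalar case

For $N=1$ we have $\mu=\sqrt{A^2+QM}$. Put $\nu=(A+\mu)/(2\mu)\in(0,1)$, and write any number $P>\Pi$ as $P=2\mu(\nu+r)/M$ with $r>0$. Then

$$\mathcal L_\eta(P)\le0\iff\eta\le\eta(r):=\frac MV\frac r{(\nu+r)^2},\qquad \mathcal R_\theta(P)\le0\iff\theta\le(1+r)\eta(r).\tag{4.4}$$

The function $\eta(r)$ increases up to $r=\nu$ and decreases afterwards. Given a certificate with parameters $r_P,r_Y,r_Z$, replace all three by $r=\max\{r_P,\min(r_Y,\nu)\}$. This number lies between $r_Y$ and $r_Z$, or between $\nu$ and $r_Y$, so the bound on $\eta$ is preserved. Either $r=r_P$ or $r_P\le r\le\nu$, so the bound on $\theta$ is preserved too. The objective does not increase. Hence

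$$\Gamma(a,b)=\frac VM\min_{r>0}\Big[\mu(\nu+r)+\frac{(\nu+r)^2}r\Big(a+\frac b{1+r}\Big)\Big],\qquad a+b>0.\tag{4.5}$$

The bracket is convex in $1/P$, so any critical point is a global minimum.

For example, take $A=0$, $B=Q=R=V=1$, $j=4$ and $c=15/8$. Then $j_{\rm TO}\le3.5$ and $j_{\rm LQ}\approx4.70$. For $a=3/4$ and $b=9/8$, the minimum in (4.5) is attained at $r=1/2$ and equals $4$. Therefore
$$\Delta_T=e^{-3T/4+o(T)}.$$
For comparison, the scalar rate function of [1] requires a constant gain of at least $K\approx1.27$, whose excess is about $0.014\,T$.

For an unstable system, $A>0$, the limit $Q\to0$ of (4.5) is particularly simple:
$$\Gamma(a,c-a)\to\frac VM\big(\sqrt c+\sqrt{a+A}\big)^2.$$
In this limit the equation for the exponent becomes $\sqrt c+\sqrt{\gamma+A}=\sqrt{jM/V}$.

## V. LINEAR CONTROLS AND CONTROLS WITH FINITE MEMORY

This Section proves Theorem 3. Since $j>j_{\rm TO}(c)$, some pair in (3.1) has $c/\theta+\lambda(P)<j$. By (2.3), the constant gain $K_P$ meets the constraint and has $\langle J\rangle\le T\lambda(P)$. This gives the upper bound in (a), and in (b) for bounded $m$.

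Since $j<j_{\rm LQ}(c)$, we can fix $c'<c_1<c$ with $j_{\rm LQ}(c')>j$. In Subsections A and B, $\mathbb Q$ is the LQ tilt of Lemma 2 for this $c'$, with parameters $\theta$, $P$ and $j'>j$.

### A. Affine controls

If $u$ is affine in the noise, so is $v$. Under $\mathbb Q$,
$$dW=d\tilde W+\theta\sigma Px^\circ dt,\qquad x_t^\circ=\int_0^te^{\hat A(t-t')}\sigma\,d\tilde W_{t'},$$
with $\hat A$ stable. Rewriting $v$ in terms of $\tilde W$ therefore composes its kernel with an operator on $L^2[0,T]$ of norm at most $C$. The Hilbert–Schmidt norm of the kernel grows by at most this factor, and the deterministic part is unchanged. Hence $\langle\|v\|_T^2\rangle_{\mathbb Q}\le C\Delta(u)$.

Suppose $\Delta(u)\le\epsilon T$ for a small constant $\epsilon$. By (2.2), (3.2) and Markov's inequality, $\mathbb Q(J\ge jT,\ \Lambda\le c_1T)\ge\frac12$ for large $T$. Thus $\mathbb P(J\ge jT)\ge\frac12e^{-c_1T}$, which violates the constraint. This proves (a).

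### B. Lower bound for finite memory

Fix $j<j_2<j_1<j'$.

**Lemma 7.** *For all large $\ell$, the LQ process on $[0,\ell]$, conditioned on arbitrary values at both ends, satisfies $I^\circ_\ell\ge j_1\ell$ with probability at least $e^{-c_1\ell}$.*

*Proof.* Changing the endpoints adds a deterministic function to the bridge. By Anderson's inequality it is enough to treat zero endpoints.

The $\mathbb Q$-bridge then has density $\kappa_\ell\exp[\theta(I_\ell^\circ-\ell\lambda(P))]$ with respect to the $\mathbb P$-bridge. Here $\kappa_\ell$ is the ratio of the two Gaussian densities of $x_\ell^\circ$ at zero, and it is bounded above and below.

The $\mathbb Q$-bridge has the law of $x^\circ-\langle x^\circ\mid x_\ell^\circ\rangle_{\mathbb Q}$. Correlations decay exponentially, so the subtracted term has bounded mean square norm in $L^2[0,\ell]$. Thus $I_\ell^\circ/\ell\to j'$ in probability for the $\mathbb Q$-bridge as well. Since $\theta(j'-\lambda(P))=c'<c_1$, changing measure proves the claim. ∎

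Let $\beta$ be a large constant. If $T<\beta(m+1)$, Theorem 2 already gives $\Delta_T\ge e^{-cT}\ge Te^{-C(m+1)}$. Otherwise divide $[0,T]$ into $n$ blocks of equal length $\ell\in[\beta(m+1),2\beta(m+1)]$. Let $w_k$ be the path of $x$ during the last $m$ time units of block $k$, and set $w_0=0$.

For a control with memory $m$, the Girsanov density is a product over blocks. Its $k$-th factor depends only on $w_{k-1}$ and the path in block $k$. Consequently the blocks are independent given all the windows $w_k$, and the conditional law of block $k$ depends only on $(w_{k-1},w_k)$.

Let $E_k$ be the event that $\frac12\int x^*\tilde Qx\,dt\ge j_1(\ell-m)$, where the integral runs over the first $\ell-m$ time units of block $k$. Let $F_k$ be the event that $E_k$ occurs and $\int v^*Rv\,dt\le1$ over the block. On $F_k$ the true cost of the block is at least
$$\big(\sqrt{j_1(\ell-m)}-1\big)^2\ge j_2\ell,$$
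provided $\beta$ is large. Put
$$\omega=e^{-c_1\ell},\qquad \mathcal B_k=\{\mathbb P(F_k\mid w_{k-1},w_k)<\omega/2\}.$$

Let $\Delta^{(k)}$ be the contribution of block $k$ to (2.1). Let $\mathbb P_k$ be the path law obtained by using $u$ before block $k$ and the LQ feedback within it. Up to the end of that block, the relative entropy of $\mathbb P$ with respect to $\mathbb P_k$ is
$$\tfrac12\Big\langle\int_{\text{block }k}|\sigma^{-1}Bv|^2dt\Big\rangle\le C\Delta^{(k)}.$$
By Pinsker's inequality, their total variation distance satisfies $d_k\le C\sqrt{\Delta^{(k)}}$. Lemma 7, applied with length $\ell-m$, gives $\mathbb P_k(E_k\mid w_{k-1},w_k)\ge\omega$. Therefore

$$\frac\omega2\mathbb P(\mathcal B_k)\ge\mathbb P(\mathcal B_k\cap F_k)\ge\mathbb P_k(\mathcal B_k\cap E_k)-d_k-2\Delta^{(k)}\ge\omega\,\mathbb P(\mathcal B_k)-2d_k-2\Delta^{(k)}.\tag{5.1}$$

Suppose $\Delta(u)\le\epsilon n\omega^2$ with $\epsilon<1$. Averaging (5.1) and using Cauchy–Schwarz gives $\frac1n\sum_k\mathbb P(\mathcal B_k)\le C\sqrt\epsilon$. For small $\epsilon$, with probability at least $\frac12$ the event $\mathcal B_k$ fails for at least $(j/j_2)n$ indices. If $F_k$ occurs for all those indices, then $J\ge jT$. Conditional independence yields
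$$\mathbb P(J\ge jT)\ge\tfrac12(\omega/2)^n\ge\exp\big[-\big(c_1+\beta^{-1}\log4\big)T\big].$$
This exceeds $e^{-cT}$ when $\beta$ is large. Every feasible control with memory $m$ therefore has
$$\Delta(u)>\epsilon\,\frac T\ell\,e^{-2c_1\ell}\ge Te^{-C(m+1)}.$$

### C. Upper bound for finite memory

Since $j>\Gamma(0,c)$, there are a certificate and $h>0$ with $\bar\lambda+c/\theta+h\le j$. We may lower $\eta$ freely. For large $m$, divide $[0,T]$ into equal blocks of length $\ell\in[m/2,m]$. Start each block with the gain $K_\Pi$. Once $G$ has risen by $h\ell$ within the block, use $K_P$ until the block ends. This control has memory at most $m$.

Each block multiplies $\langle e^{\theta G}\rangle$ by at most $e^{\theta h\ell}$. Hence
$$\mathbb P(J\ge jT)\le e^{-\theta(j-\bar\lambda-h)T}\le e^{-cT}.$$

It remains to bound the excess. The matrix $A-MP$ is stable, since $\mathcal R_\theta(P)\preceq0$ makes $P$ a Lyapunov matrix for it. Measure time from the start of a block. Let $\Xi$ be the supremum over the block of $|z^0|+|z^1|$, where $z^0,z^1$ are the two constant-gain trajectories started from zero. There is at most one switch, so variation of constants gives
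$$|x_t|\le Ce^{-t/C}|x_0|+C\Xi.\tag{5.2}$$

Gaussian tail bounds on unit intervals give $\langle e^{\Xi^2/C}\rangle\le C\ell$. For large $\ell$, (5.2) implies $|x_\ell|\le\frac12|x_0|+C\Xi$, and so by convexity
$$e^{\epsilon|x_\ell|^2}\le\tfrac12e^{\epsilon|x_0|^2}+\tfrac12e^{C\epsilon\Xi^2}.$$
Induction over the blocks, followed by (5.2), gives $\langle\exp(\epsilon\sup|x|^2)\rangle\le C\ell$ in every block. Here $\epsilon>0$ is independent of $\ell$ and $\eta$.

Now take $\eta$ small. By Lemma 6, the switching probability in a block is at most $C\ell^2e^{-\eta h\ell}$. Since $v=0$ unless a switch occurs, Cauchy–Schwarz gives
$$\Delta(u)\le CT\ell^{3/2}e^{-\eta h\ell/2}\le CTe^{-m/C}.$$
This completes the proof of Theorem 3. ∎

## VI. EXAMPLE OF A STRING

The periodic string of [1] has $N$ sites, scalar coefficients and coupling $D\ge0$:
$$dx_i=\big[Ax_i+D(x_{i+1}+x_{i-1}-2x_i)+Bu_i\big]dt+\sqrt V\,dW_i.$$
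We allow the controller to observe the whole string and use the terminal weight of (1.2). In a real Fourier basis the system splits into scalar modes with $A_q=A-2D(1-\cos q)$. Let $\mu_q,\nu_q$ be their parameters from Section IV D. Since $\nu$ increases with $A$, we have $\nu_q\le\nu_0$.

The static problem is invariant under changing the sign of any mode. By the convexity in Lemma 1, averaging the inverse matrices over these sign changes reduces (1.6) to diagonal certificates. Keeping only the mode $q=0$ then gives a lower bound, namely the scalar function $\Gamma_0$ of (4.5). By (4.4), using the same $r$ in every mode gives an upper bound. For $a,b>0$,

$$\Gamma_0(a,b)\le\Gamma(a,b)\le\frac VM\min_{r>0}\Big[\sum_q\mu_q(\nu_q+r)+\frac{(\nu_0+r)^2}r\Big(a+\frac b{1+r}\Big)\Big].\tag{6.1}$$

The two bounds agree to leading order in the far tail, the regime emphasized in [1]:

$$\lim_{z\to\infty}\frac{\Gamma(za,zb)}z=\frac VM\inf_{r>0}\frac{(\nu_0+r)^2}r\Big(a+\frac b{1+r}\Big).\tag{6.2}$$

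For a fixed string, the far-tail trade-off is thus set by the uniform mode alone. It depends on neither $N$ nor $D$.

## VII. CONCLUSIONS AND PATH FORWARD

Under the standing assumptions, constant linear feedback reaches the feasibility threshold of the CC-LQ problem. Between the two thresholds it also has the best order of price among affine controls and among controls with bounded memory. Over all causal controls, however, the price drops from order $T$ to $e^{-\gamma T+o(T)}$, and $\gamma$ cannot be improved. Ref. [1] asked whether its schemes admit convex formulations. Formula (1.6) gives one for the exponents of the unrestricted problem. It says nothing about the complexity of optimizing over constant gains.

Several questions remain open.

- The two exponents in Theorem 3(b) do not match. The exact decay rate for $1\ll m\ll T$ is unknown.
- Theorem 2 leaves out the subexponential factor in the price and the two boundary values of $j$.
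- A terminal weight other than $\Pi$ creates a boundary layer near time $T$. Excursions of size $\sqrt T$ in this layer may change the exponent, and we have not treated that case.
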